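\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\emax}{\|\epsilon\|_\infty}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{Sharp Convergence Rates for Multiobjective Optimization with Inexact Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we study how accurately, and at what cost, the substationary points of $k$ objectives in $n$ variables can be enclosed when the gradients have errors of size $\epsilon$. We construct a subdivision algorithm which requires neither function values nor connectedness of the solution set. If the objectives are of class $C^{m,1}$ with $m=\min\{n,k\}$, its Hausdorff error is $O(\epsilon)$ for almost every linear perturbation of the problem. This smoothness threshold is sharp. Directly below it the optimal rate is $\epsilon^{1/m}$ up to logarithmic factors, and far below it there is no rate at all. For gradients of smoothness $r>1$ and almost every perturbation, the algorithm needs $O(\epsilon^{-(m-1)/r})$ evaluations. A matching lower bound is proved, which holds even for randomized methods with exact data.
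\end{abstract}

\section{Introduction}

A technical design is rarely judged by one number. A component should be light as well as stiff, for instance, and the designer would like to see all optimal compromises before choosing one. These compromises form the \emph{Pareto set} of a multiobjective optimization problem. For smooth objectives it is contained in the set of \emph{substationary points}, at which a convex combination of the gradients vanishes.

This set can be computed by continuation \cite{Hil01} or by subdivision \cite{DSH05}. For exact data and generic smooth objectives, Lovison \cite{Lov11} constructs simplicial approximations which converge quadratically in the Hausdorff distance. The structure of its boundary is studied in \cite{GPD19}. In \cite{HHI19,Ich21}, generic linear perturbations are used to remove degeneracies from strongly convex problems.

When the objectives are evaluated through a reduced model, the gradients are only known up to errors $\epsilon_1,\ldots,\epsilon_k$. Peitz and Dellnitz \cite{PD16} extend the subdivision method to this situation. Their main theorem places the computed covering between the substationary set and a union of two sets. One consists of the points whose Karush-Kuhn-Tucker (KKT) residual is at most $2\emax$, and the other accounts for errors in the function values. The union is assumed to be bounded and connected, and the Hausdorff distance tends to zero with the errors, at an unspecified rate. Banholzer et al.\ \cite{BGD19} replace $\emax$ by a weighted mean of the individual errors, prove that the resulting superset is tight, and compute it by continuation. Both results bound the residual. Two questions raised in \cite{PD16} remain. Under which assumptions can the error in the decision space be controlled? And how can one avoid evaluating the rapidly growing number of boxes that fill the superset?

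In this article, we address both questions by means of a subdivision algorithm with a different selection step. Consider $k\ge2$ objectives in $n\ge2$ variables whose gradients have H\"older smoothness $r>1$, and put
\begin{equation}\label{eq:mp}
m=\min\{n,k\},\qquad p=\min\{n,k+1\}.
\end{equation}
Our main result, Theorem~\ref{th:main}, gives an enclosure for every such problem, without connectedness and without the second set. For almost every linear perturbation, the best Hausdorff error that can be guaranteed with errors of size $\epsilon$ is as follows (Theorems~\ref{th:main} and~\ref{th:sharp}):
\begin{center}
\begin{tabular}{ll}
\hline
smoothness of the gradients & optimal rate\\
\hline
$r\ge m$ & $\epsilon$\\
$p/2\le r<m$ & $\epsilon^{1/m}$, up to logarithmic factors\\
$r<p/2-2$ & none: convergence can be arbitrarily slow\\
\hline
\end{tabular}
\end{center}
The range $p/2-2\le r<p/2$ is left open. For all $r>1$ and almost every perturbation, the number of evaluations is $O(\epsilon^{-(m-1)/r})$, and this order is optimal (Theorem~\ref{th:lower}).

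Several ingredients are known. The first line of the table combines the Sard theorem of Bates and Moreira \cite{Bat93,Mor01} with the classical fact that a surjective derivative gives a linear error bound (see \cite{Iof15}). In the second line this argument is no longer available, and we show that losing one unit of rank still leaves an error bound. A Sard theorem for partially affine maps, with a different notion of critical point, appears in \cite{BDDR16}. Bisection with local polynomial models, together with lower bounds by bump functions, is used for level sets of scalar functions by Bachoc, Cesari and Gerchinovitz \cite{BCG21}. Our counterexamples build on the Cantor set constructions of Whitney \cite{Whi35} and Kaufman \cite{Kau79}.

Section~\ref{sec:MO} fixes the setting. In Section~\ref{sec:inexact} we bound the distance to the substationary set in terms of the residual. The algorithm and the main theorem follow in Section~\ref{sec:sub}. Section~\ref{sec:ex} contains the examples which show sharpness, and Section~\ref{sec:con} concludes.

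\section{Multiobjective Optimization}\label{sec:MO}

We study the unconstrained problem
\begin{equation}\tag{MOP}
\min_{x\in\R^n}F(x),\qquad F=(f_1,\ldots,f_k):\R^n\to\R^k,\qquad n,k\ge2,
\end{equation}
within the search region $Q=[-1,1]^n$. We write $\|\cdot\|$ for the Euclidean norm and $\Delta$ for the unit simplex of weights $\alpha\in\R^k$, and we set
\[
G(x,\alpha)=\sum_{i=1}^k\alpha_i\nabla f_i(x),\qquad S(x)=G(x,\Delta),\qquad \omega_F(x)=\dist(0,S(x)).
\]

\begin{definition}
The number $\omega_F(x)$ is the \emph{residual} at $x$, and $\cP(F)=\{x\in Q\mid\omega_F(x)=0\}$ is the set of \emph{substationary points}. For $v\in\R^n$, the \emph{tilted problem} $F_v$ has the objectives $f_i(x)-v\cdot x$.
\end{definition}

By the KKT conditions, $\cP(F)$ contains every Pareto optimal point in $Q$. The symbols $G$ and $S$ always refer to the untilted problem, so that $\omega_{F_v}(x)=\dist(v,S(x))$.

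For $s=j+\beta$ with an integer $j\ge0$ and $0<\beta\le1$, let $\cC^s$ denote the maps which are locally of class $C^{j,\beta}$. Thus $\cC^{m+1}$ means $C^{m,1}$. Throughout, $F\in\cC^{r+1}$ with a real number $r>1$. A \emph{box} is a closed axis-parallel cube $B\subset Q$. We denote its center by $c_B$, and the Taylor polynomial of $\nabla f_i$ at $c_B$ of degree $d=\lceil r\rceil-1$ by $T_{B,i}$. We write $F\in\cF(r,L)$ if
\begin{equation}\label{eq:L}
\|\nabla f_i(x)-T_{B,i}(x)\|\le Lh^r,\qquad \|\nabla f_i(x)-\nabla f_i(x')\|\le L\|x-x'\|_\infty
\end{equation}
for all $i$, all boxes $B$, where $h$ is the side length of $B$, and all $x,x'\in B$. Every $F\in\cC^{r+1}$ satisfies \eqref{eq:L} for some $L>0$. The class $\cF(r,L)$ is invariant under tilts, and $\omega_F$ is $L$-Lipschitz on $Q$.

The letter $I$ always denotes a subset of $\{1,\ldots,k\}$ with exactly $m$ elements, and $\Delta_I$ is the corresponding face of $\Delta$. As in \cite{GPD19}, it suffices to look at subproblems.

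\begin{lemma}\label{lem:car}
The boundary $\partial S(x)$ of $S(x)$ in $\R^n$ is contained in $\bigcup_I G(x,\Delta_I)$.
\end{lemma}

\begin{proof}
For $k\le n$ there is nothing to prove. Otherwise, a boundary point lies in a supporting hyperplane and is a convex combination of the gradients in that hyperplane. By Carath\'eodory's theorem, $n$ of them suffice.
\end{proof}

We will use the following form of Sard's theorem. A statement which covers all H\"older classes used here is \cite[Theorem 1.1]{FKR18}.

\begin{theorem}[\cite{Bat93,Mor01}]\label{th:sard}
Let $U\subset\R^N$ be open, let $\Phi\in\cC^r(U,\R^n)$ with $r>1$, and let $0\le\rho<n$ be an integer. If $N\le\rho+r(n-\rho)$, then the image under $\Phi$ of the set where $D\Phi$ has rank at most $\rho$ has Lebesgue measure zero.
\end{theorem}

\section{Error Bounds for Inexact Gradients}\label{sec:inexact}

An \emph{evaluation} at $x\in Q$ returns numbers $\tilde f_i(x)$ and vectors $\tilde g_i(x)$ with
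\begin{equation}\label{eq:err}
|\tilde f_i(x)-f_i(x)|\le\xi_i,\qquad\|\tilde g_i(x)-\nabla f_i(x)\|\le\epsilon_i,\qquad i=1,\ldots,k.
\end{equation}
The bounds are known. The errors are otherwise arbitrary and need not depend continuously on $x$. Following the weighted criterion of \cite{BGD19}, we define for $\eta\in[0,\infty)^k$
\[
\cP(F,\eta)=\{x\in Q\mid \|G(x,\alpha)\|\le\alpha\cdot\eta\ \text{ for some }\alpha\in\Delta\}.
\]
The passage from residuals to distances is described by
\[
D_F(t)=\sup\{\dist(x,\cP(F))\mid x\in Q,\ \omega_F(x)\le t\},
\]
where $\sup\emptyset=0$ and $\dist(x,\emptyset)=\infty$. With these conventions, the Hausdorff distance of a set $E\supset\cP(F)$ from $\cP(F)$ is $d_h(E,\cP(F))=\sup_{x\in E}\dist(x,\cP(F))$. Compactness gives $D_F(t)\to0$ as $t\to0$. The argument of \cite[Lemma 2.8]{BGD19} shows that $D_F$ limits the accuracy of every reliable method.

\begin{lemma}\label{lem:floor}
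Suppose that a deterministic method returns a superset of the substationary set for all problems in $\cF(r,L)$ and all data satisfying \eqref{eq:err}. If the data happen to be exact for $F\in\cF(r,L)$, its output $E$ satisfies
\[
d_h(E,\cP(F))\ge D_F(t),\qquad t=\min_i\min\{\epsilon_i,\xi_i/\sqrt n\}.
\]
\end{lemma}

\begin{proof}
If $x\in Q$ and $\omega_F(x)\le t$, choose $v\in S(x)$ with $\|v\|\le t$. Then $x\in\cP(F_v)$, and the exact data of $F$ satisfy \eqref{eq:err} for $F_v$. Hence $x\in E$.
\end{proof}

No power of $t$ bounds $D_F(t)$ for all smooth $F$, as the objectives $f_i(x)=\exp(-\|x\|^{-2})$ show. We therefore ask what holds for $F_v$ when $F$ is arbitrary and $v$ avoids a null set.

\subsection{The Rank of the KKT System}

Let $K_I=Q\times\Delta_I$, a polytope of dimension $n+m-1$, and let
\[
Z_{I,v}=\{z\in K_I\mid G(z)=v\}.
\]
Each $z\in K_I$ lies in the relative interior of exactly one face. We denote by $\rk(z)$ the rank at $z$ of the derivative of the restriction of $G$ to that face.

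\begin{lemma}\label{lem:rank}
For almost every $v$, all $I$ and all $z\in Z_{I,v}$, the following statements hold.
\begin{itemize}
\item[(a)] If $r\ge m$, then $\rk(z)=n$.
\item[(b)] If $r\ge p/2$, then $\rk(z)\ge n-1$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), apply Theorem~\ref{th:sard} with $\rho=n-1$ to every face.

For (b), the same theorem with $\rho=n-2$ covers all faces of dimension at most $n+p-2$. If $k<n$, then $p=m+1$ and these are all faces. If $k\ge n$, then $m=p=n$, and only the relative interior of $K_I$, of dimension $2n-1$, remains.

Let $(x,\alpha)$ be a point of this relative interior with $\rk(x,\alpha)\le n-2$. For $\beta\in\R^I$ put $H_\beta=\sum_{i\in I}\beta_i\nabla^2f_i(x)$. On the $(n-1)$-dimensional space $\{\beta\in\R^I\mid\sum\beta_i=0\}$, consider the linear map
\[
M(x)\beta=\sum_{i\in I}\beta_i\nabla f_i(x).
\]
The derivative of $G|_{K_I}$ at $(x,\alpha)$ has the image $\im H_\alpha+\im M(x)$. Hence the rank $j$ of $M(x)$ is at most $n-2$, and there is $\beta\ne0$ in its kernel. We distinguish two cases.

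Suppose first that $\im H_\beta\subset\im M(x)$. Along the line $\alpha+t\beta$, neither the value of $G(x,\cdot)$ nor the space $\im H_{\alpha+t\beta}+\im M(x)$ changes. Following this line to the relative boundary of $\Delta_I$, we find a point $z$ of a proper face with $G(z)=G(x,\alpha)$ and $\rk(z)\le n-2$. Such values have already been excluded.

Otherwise, $H_\beta u\notin\im M(x)$ for some $u\in\R^n$. Choose $\beta^1,\ldots,\beta^j$ whose images form a basis of $\im M(x)$. Since $M(x)\beta=0$, the derivative of
$M(\cdot)\beta^1\wedge\dots\wedge M(\cdot)\beta^j\wedge M(\cdot)\beta$ at $x$ in the direction $u$ equals
\[
M(x)\beta^1\wedge\dots\wedge M(x)\beta^j\wedge H_\beta u\ne0.
\]
Consequently, one of the minors $\mu$ of $M$ of order $j+1$, taken with respect to fixed bases, satisfies $\mu(x)=0$ and $\nabla\mu(x)\neq0$. There are finitely many minors, and for each of them $\Sigma=\{\mu=0,\ \nabla\mu\ne0\}$ is a hypersurface of class $\cC^r$. The restriction of $G$ to $\Sigma\times\Delta_I$ still has rank at most $n-2$ at $(x,\alpha)$, and its domain has dimension $2n-2=n+p-2$. Theorem~\ref{th:sard}, applied in countably many charts of $\Sigma$, shows that these values also form a null set.
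\end{proof}

\begin{lemma}\label{lem:chart}
Let $z_0\in K_I$ and $\rk(z_0)\ge\rho$, where $\rho\in\{n-1,n\}$. There are compact cubes $Y\subset\R^\rho$ and $U\subset\R^{n+m-1-\rho}$, a choice $G'$ of $\rho$ components of $G$, and a Lipschitz map $\Psi$ from $Y\times U$ onto a neighborhood of $z_0$ in $K_I$ such that $G'(\Psi(y,u))=y$.
\end{lemma}

\begin{proof}
Since $K_I$ is the product of a cube and a simplex, there are affine coordinates centered at $z_0$ in which $K_I$ is locally $\R^a\times[0,\infty)^b$ and the face of $z_0$ is $\R^a\times\{0\}$. Choose $\rho$ components $G'$ and $\rho$ of the first $a$ coordinates for which the corresponding minor of $DG(z_0)$ is nonzero. Let $u$ collect all other coordinates. Then $z\mapsto(G'(z),u)$ is a local $C^1$ diffeomorphism, and the inequalities defining $K_I$ near $z_0$ involve only $u$. Take for $\Psi$ the restriction of its inverse to a product of small cubes.
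\end{proof}

\subsection{The Distance to the Set of Substationary Points}

If the rank is $n-1$, Lemma~\ref{lem:chart} leaves us with one scalar equation in $m$ unknowns. For such an equation, the intermediate value theorem can take the place of transversality. We write
\[
\varphi(t)=\bigl(t\log^2(1/t)\bigr)^{1/m}.
\]

\begin{lemma}\label{lem:scalar}
Let $Y\subset\R^{n-1}$ and $U\subset\R^m$ be compact cubes and let $g:Y\times U\to\R$ be continuous. For almost every $(y,w)\in Y\times\R$ there are $C,t_0>0$ with the following property. If $0<t\le t_0$, $u\in U$ and $|g(y,u)-w|\le t$, then $g(y,u')=w$ for some $u'\in U$ with $\|u-u'\|\le C\varphi(t)$.
\end{lemma}

\begin{proof}
Divide $U$ into $2^{mj}$ congruent closed cubes $U'$. Each image $g(y,U')$ is an interval whose endpoints depend continuously on $y$. Let $N_j$ be the set of pairs $(y,w)$ for which $w$ is within $2^{-mj}j^{-2}$ of one of these endpoints. The measure of $N_j$ is at most $4j^{-2}\operatorname{vol}(Y)$. By the Borel-Cantelli lemma, almost every $(y,w)$ lies in only finitely many $N_j$.

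Fix such a pair. For small $t$, let $j$ be maximal with $t\le2^{-mj}j^{-2}$. Then $(y,w)\notin N_j$. Let $U'$ be a cube of this subdivision which contains $u$. The number $w$ is within $t$ of the interval $g(y,U')$, but not within $t$ of its endpoints. Hence $w\in g(y,U')$. Finally, $j\le\log_2(1/t)$ and $2^{-m(j+1)}<t(j+1)^2$, so the diameter of $U'$ is at most $C\varphi(t)$.
\end{proof}

\begin{theorem}\label{th:dist}
Let $F\in\cC^{r+1}$. For almost every $v\in\R^n$ we have, as $t\to0$,
\begin{itemize}
\item[(a)] $D_{F_v}(t)=O(t)$ if $r\ge m$,
\item[(b)] $D_{F_v}(t)=O(\varphi(t))$ if $r\ge p/2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $x\in Q$ and $0<\omega_{F_v}(x)\le t$. The point of $S(x)$ nearest to $v$ lies in $\partial S(x)$. By Lemma~\ref{lem:car}, there are $I$ and $z=(x,\alpha)\in K_I$ with $\|G(z)-v\|\le t$. Since $\dist(x,\cP(F_v))\le\dist(z,Z_{I,v})$, it suffices to bound the latter distance for each fixed $I$. By compactness, any given neighborhood of $Z_{I,v}$ in $K_I$ contains all such points $z$ once $t$ is small. In particular, there are no such points if $Z_{I,v}=\emptyset$.

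For (a), let $v$ be as in Lemma~\ref{lem:rank}. Finitely many of the maps $\Psi$ from Lemma~\ref{lem:chart}, with $\rho=n$ and $z_0\in Z_{I,v}$, cover a neighborhood of $Z_{I,v}$. For each of them $v\in Y$. If $z=\Psi(y,u)$, then $\|y-v\|\le t$, and $\Psi(v,u)\in Z_{I,v}$ is at distance $O(t)$ from $z$.

For (b), we choose the maps before choosing $v$. The set $\{z\in K_I\mid\rk(z)\ge n-1\}$ is covered by the relative interiors of the images of countably many maps $\Psi$ from Lemma~\ref{lem:chart} with $\rho=n-1$. For each of them, after reordering the components,
\[
G(\Psi(y,u))=(y,g(y,u)),\qquad u\in U\subset\R^m,
\]
with a Lipschitz function $g$. We exclude the null sets of Lemma~\ref{lem:scalar} for all these functions, as well as the null set of Lemma~\ref{lem:rank}.

For any remaining $v$, finitely many of the images, each of which meets $Z_{I,v}$, cover a neighborhood of $Z_{I,v}$. Let $z=\Psi(y,u)$ lie in one of them, and write $v=(v',w)$ in the corresponding order. Then $v'\in Y$ and $\|y-v'\|\le t$, so that $|g(v',u)-w|=O(t)$. Lemma~\ref{lem:scalar} provides $u'\in U$ with $g(v',u')=w$ and $\|u-u'\|=O(\varphi(t))$. The point $\Psi(v',u')$ belongs to $Z_{I,v}$ and is at distance $O(t+\varphi(t))=O(\varphi(t))$ from $z$.
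\end{proof}

\section{Subdivision Algorithm}\label{sec:sub}

The algorithms in \cite{DSH05,PD16} approximate the attractor of a descent iteration, which is the reason for their connectedness assumption. We test the KKT condition directly, using all polynomials which are consistent with the data in a box.

\subsection{Selection Step with Inexact Gradients}

Fix $\theta\in(0,1]$ and a finite set $X\subset Q$ with $0\in X$ such that
\begin{equation}\label{eq:norming}
\max_Q\|\pi\|\le(1+\theta)\max_X\|\pi\|
\end{equation}
for all polynomial maps $\pi:\R^n\to\R^n$ of degree at most $d$. A sufficiently fine grid will do, because on this finite-dimensional space the Lipschitz constant on $Q$ is bounded by a multiple of $\max_Q\|\pi\|$.

For a box $B$ of side length $h$, let $X_B=c_B+\frac h2X$. Let $\cM_{B,i}$ be the set of polynomial maps $\pi$ of degree at most $d$ with
\[
\|\pi(x)-\tilde g_i(x)\|\le\epsilon_i+Lh^r\qquad\text{for all }x\in X_B.
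\]
The \emph{candidate set} of $B$ is
\[
E_B=\Bigl\{x\in B\Bigm|\Bigl\|\sum_{i=1}^k\alpha_i\pi_i(x)\Bigr\|\le Lh^r\ \text{ for some }\alpha\in\Delta,\ \pi_i\in\cM_{B,i}\Bigr\}.
\]
For $k>n$ the set $\cP(F)$ typically has interior points, and we do not want to refine there. We call $B$ an \emph{inner box} if $\conv\{\tilde g_1(c_B),\ldots,\tilde g_k(c_B)\}$ contains the ball of radius $\emax+Lh$ around the origin.

\begin{lemma}\label{lem:select}
Let $F\in\cF(r,L)$, let \eqref{eq:err} hold, and let $B$ have side length $h$.
\begin{itemize}
\item[(a)] $\cP(F)\cap B\subset E_B\subset\cP(F,\eta)$ with $\eta_i=2(1+\theta)\epsilon_i+6Lh^r$.
\item[(b)] Every inner box is contained in $\cP(F)$. If $S(c_B)$ contains the ball of radius $2\emax+Lh$ around the origin, then $B$ is an inner box.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:L} and \eqref{eq:err} we have $T_{B,i}\in\cM_{B,i}$, and choosing $\pi_i=T_{B,i}$ gives the first inclusion. Any $\pi_i\in\cM_{B,i}$ differs from $T_{B,i}$ by at most $2(\epsilon_i+Lh^r)$ on $X_B$. By \eqref{eq:norming} and \eqref{eq:L},
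\[
\|\pi_i-\nabla f_i\|\le2(1+\theta)\epsilon_i+5Lh^r\quad\text{on }B.
\]
Multiplying by $\alpha_i$ and summing gives the second inclusion.

(b) If each of finitely many points is moved by at most $a$, the support function of their convex hull changes by at most $a$ on the unit sphere. For $x\in B$ we have $\|\nabla f_i(x)-\tilde g_i(c_B)\|\le\emax+Lh$. For an inner box, the support function of $S(x)$ is therefore nonnegative, which means $0\in S(x)$. The second claim follows in the same way from $\|\nabla f_i(c_B)-\tilde g_i(c_B)\|\le\emax$.
\end{proof}

\begin{algo}[Subdivision algorithm]\label{alg}
Let $r$, $L$, $\epsilon$ and tolerances $\theta,\delta\in(0,1]$ be given. Start with $\cB_0=\{Q\}$ and $E=\emptyset$. For $s=0,1,\ldots$ and each $B\in\cB_s$, which has side length $h_s=2^{1-s}$, evaluate the gradients on $X_B$ and carry out the first applicable step:
\begin{itemize}
\item[(i)] If $E_B=\emptyset$, discard $B$.
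\item[(ii)] If $B$ is an inner box, add $B$ to $E$.
\item[(iii)] If $6Lh_s^r\le\delta$, add $E_B$ to $E$.
\item[(iv)] Otherwise, divide $B$ into $2^n$ congruent boxes and put them into $\cB_{s+1}$.
\end{itemize}
Return $E$ as soon as $\cB_s$ is empty.
\end{algo}

\subsection{Convergence and Number of Evaluations}

\begin{theorem}\label{th:main}
Let $F\in\cF(r,L)$ with $r>1$, and let $m,p$ be given by \eqref{eq:mp}. Apply Algorithm~\ref{alg} to $F_v$, with arbitrary data satisfying \eqref{eq:err} for $F_v$, and put $t=4\emax+\delta$.
\begin{itemize}
\item[(a)] For every $v$, including $v=0$, the algorithm terminates, and its output satisfies
\[
\cP(F_v)\subset E\subset\cP(F_v,\eta),\qquad\eta_i=2(1+\theta)\epsilon_i+\delta.
\]
In particular, $d_h(E,\cP(F_v))\le D_{F_v}(t)$, which tends to zero with $t$.
\item[(b)] For almost every $v$ there are $C,t_0>0$, depending only on $F$ and $v$, such that for $t\le t_0$
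\[
d_h(E,\cP(F_v))\le
\begin{cases}
C\,t&\text{if }r\ge m,\\
C\bigl(t\log^2(1/t)\bigr)^{1/m}&\text{if }p/2\le r<m.
\end{cases}
\]
\item[(c)] If $\delta\ge\emax^r$, the number of evaluations is at most
\[
|X|+\kappa(v)\,\delta^{-(m-1)/r}.
\]
The function $\kappa$ depends only on $F,r,L,\theta$ and is finite almost everywhere. More precisely, there is a constant $C'$ with $\operatorname{vol}\{v\in\R^n\mid\kappa(v)>\lambda\}\le C'/\lambda$ for all $\lambda>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Step (iv) is only reached while $6Lh_s^r>\delta$, so the algorithm terminates. By Lemma~\ref{lem:select}, no substationary point is lost, and steps (ii) and (iii) only add points of $\cP(F_v,\eta)$. These points have residual at most $t$. This proves (a), and (b) follows from Theorem~\ref{th:dist}.

For (c), let $n_s$ be the number of boxes in $\cB_s$ that are subdivided. Let $B$ be one of them and $h=h_s\le2$. The constants below depend only on $F,r,L$. Since $E_B\ne\emptyset$, Lemma~\ref{lem:select}~(a) and \eqref{eq:L} give
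\[
\dist(v,S(c_B))\le4\emax+6Lh^r+Lh.
\]
Since $B$ is not an inner box, $S(c_B)$ does not contain the ball of radius $2\emax+Lh$ around $v$. Moreover, $\emax^r\le\delta<6Lh^r$. Together these facts yield $\dist(v,\partial S(c_B))\le C_0h$. By Lemma~\ref{lem:car}, there are $I$ and $\alpha\in\Delta_I$ with $\|G(c_B,\alpha)-v\|\le C_0h$. As $G$ is Lipschitz on $K_I$, it maps the set
\[
B\times\Bigl(\bigl(1-\tfrac h2\bigr)\alpha+\tfrac h2\Delta_I\Bigr)\subset K_I
\]
into the ball of radius $C_1h$ around $v$. This set has $(n+m-1)$-dimensional volume $c_0h^{n+m-1}$, and the sets belonging to different boxes overlap only in null sets.

Let $\nu$ be the sum over $I$ of the images under $G$ of the volume measures on $K_I$. This is a finite measure on $\R^n$ which does not depend on $v$. In terms of its maximal function
\[
\nu^*(v)=\sup_{a>0}a^{-n}\,\nu\{y\mid\|y-v\|\le a\},
\]
we have shown that $n_s\,c_0h_s^{n+m-1}\le(C_1h_s)^n\nu^*(v)$. Thus $n_s\le C_2\nu^*(v)h_s^{-(m-1)}$. Since $m\ge2$, summation over the levels with $6Lh_s^r>\delta$ gives
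\[
\sum_sn_s\le2C_2\,\nu^*(v)\,(6L/\delta)^{(m-1)/r}.
\]
The algorithm processes $1+2^n\sum_sn_s$ boxes with $|X|$ evaluations each, so we may take for $\kappa$ a constant multiple of $\nu^*$. The last claim is the Hardy-Littlewood maximal inequality for the finite measure $\nu$.
\end{proof}

For $0<\emax\le1$, the choice $\delta=\emax$ gives the rates and the cost stated in the introduction.

\begin{remark}
The dyadic boxes which meet $E$ form a nested sequence of coverings converging to $E$, and they are obtained without further evaluations. Furthermore, by compactness of $\Delta$, the intersection of the outputs for $v=0$ and $\theta=\delta=2^{-j}$, $j\ge0$, lies between $\cP(F)$ and $\cP(F,2\epsilon)\subset\{\omega_F\le2\emax\}$. This is the inclusion of \cite{PD16}, without the connectedness assumption and without the set caused by the errors $\xi_i$.
\end{remark}

\begin{remark}
We count evaluations, as is appropriate when each of them requires a simulation. Whether a given point belongs to $E_B$ is a second-order cone feasibility problem in the variables $\alpha_i$ and $\alpha_i\pi_i$. Whether $E_B$ is empty, or meets a given box, is a semialgebraic decision problem whose size depends only on $n,k,r,\theta$. In the real number model the work per box is therefore independent of $\epsilon$ and $\delta$, although it may be large.
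\end{remark}

\subsection{A Lower Bound for the Number of Evaluations}

The exponent in Theorem~\ref{th:main}~(c) cannot be improved, even on a single problem.

\begin{theorem}\label{th:lower}
Let $F\in\cF(r,L/2)$. Suppose that $\cP(F)\ne Q$ and that $\cP(F)$ contains an embedded $C^1$ disc of dimension $m-1$. Consider a possibly randomized method which uses exact evaluations and returns a set $E\subset Q$. Assume that
\begin{itemize}
\item[(a)] for every input $\widehat F\in\cF(r,L)$, we have $\cP(\widehat F)\subset E$ with probability at least $2/3$,
\item[(b)] for the input $F$, we have $E\subset\{\omega_F\le\delta\}$ with probability at least $2/3$.
\end{itemize}
If $0<\delta\le\delta_0$, the expected number of evaluations for the input $F$ is at least $c\,\delta^{-(m-1)/r}$. Here $c,\delta_0>0$ depend only on $F,r,L$.
\end{theorem}

The inclusion in (b) holds whenever $d_h(E,\cP(F))\le\delta/L$, so the bound also applies to accuracy in the Hausdorff distance.

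\begin{proof}
The set $Q\setminus\cP(F)$ has interior points. We can therefore choose $y$ in it outside the affine tangent space of the disc at one of its points. Near that point, the radial projection $R(x)=(x-y)/\|x-y\|$ is an immersion of the disc. Hence $R(\cP(F))$ has positive $(m-1)$-dimensional Hausdorff content.

Let $4\delta\le\omega_F(y)$ and $W=\{x\in Q\mid\omega_F(x)=2\delta\}$. Every segment from $\cP(F)$ to $y$ meets $W$, so $R(W)\supset R(\cP(F))$. Also $\dist(y,W)\ge\omega_F(y)/(2L)$, so $R$ is Lipschitz on $W$ with a constant independent of $\delta$. For $h>0$, let $z_1,\ldots,z_M$ be a maximal family in $W$ with mutual distances at least $2h$. The balls of radius $2h$ around these points cover $W$, and it follows that $M\ge c_1h^{-(m-1)}$.

Let $\chi$ be smooth, equal to one near the origin and supported in the open unit ball. Choose $w_j\in S(z_j)$ with $\|w_j\|=2\delta$, and let $F^j$ have the objectives
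\[
f_i(x)-\chi\bigl((x-z_j)/h\bigr)\,w_j\cdot(x-z_j).
\]
Then $z_j\in\cP(F^j)$. By scaling, the subtracted term satisfies \eqref{eq:L} with the constant $C\delta h^{-r}$ in place of $L$, provided $h\le1$. We take $h=(2C\delta/L)^{1/r}$, so that $F^j\in\cF(r,L)$ for small $\delta$.

Run the method on $F$ and on $F^j$ with the same random choices. If the first run makes no evaluation in the open ball of radius $h$ around $z_j$, both runs return the same set. This set violates the inclusion in (b) if it contains $z_j$, and the one in (a) if it does not. This event thus has probability at most $2/3$. The $M$ balls are disjoint, so the expected number of evaluations is at least $M/3$.
\end{proof}

\section{Examples}\label{sec:ex}

By Lemma~\ref{lem:floor}, a lower bound for $D_{F_v}$ is a lower bound for the error of every reliable deterministic method. The following theorem thus shows that Theorem~\ref{th:main}~(b) is sharp. We prove it by means of three examples.

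\begin{theorem}\label{th:sharp}
Let $n,k\ge2$. In each of the following cases there is a problem $F$ such that, for almost every $v$ in a neighborhood of the origin, $\cP(F_v)\neq\emptyset$ and the stated estimate holds for all small $t>0$.
\begin{itemize}
\item[(a)] $F$ is quadratic, and $D_{F_v}(t)=t$.
\item[(b)] $F\in\cC^{r+1}$ for all $r<m$, and $D_{F_v}(t)\ge c\,t^{1/m}/\log^2(1/t)$ with some $c>0$.
\item[(c)] $p\ge7$, $F\in\cC^{r+1}$ for all $r<p/2-2$, and $D_{F_v}(t)\ge\mu(t)$. Here $\mu$ is any prescribed nondecreasing function with $\mu(t)\to0$ as $t\to0$.
\end{itemize}
\end{theorem}

\subsection{Paraboloids}

Let $f_i(x)=\frac12\|x-a_i\|^2$ with $a_i\in(-\frac12,\frac12)^n$, and let $v\in(-\frac12,\frac12)^n$. Then $\cP(F_v)=v+\conv\{a_1,\ldots,a_k\}$ lies in the interior of $Q$, and $\omega_{F_v}$ is the distance to this polytope. This proves (a). For points $a_i$ in general position the polytope has dimension at least $m-1$, so Theorem~\ref{th:lower} applies to all these tilts.

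\subsection{Objectives Directly Below the Threshold}

The other two examples use the same family of nested cubes. Fix an integer $q\ge2$ and $\tau\in\{1,2\}$, and put
\[
\lambda_\ell=\frac{4^{-\ell}}2\Bigl(1+\frac1{\ell+1}\Bigr),\qquad
\gamma_\ell=\frac{4^{-\ell}}{32(\ell+1)(\ell+2)},\qquad
\sigma_\ell=4^{-q\ell/\tau}.
\]
Generation $0$ consists of the cube $[-\frac12,\frac12]^q$. A cube $A$ of generation $\ell$ has side length $\lambda_\ell$ and center $z_A$. We cut it into $4^q$ congruent cells, and its children are the cubes of side length $\lambda_{\ell+1}$ concentric with these cells. As $\lambda_\ell/4-\lambda_{\ell+1}=4\gamma_\ell$, each child has distance $2\gamma_\ell$ from the boundary of its cell.

For each cube $A$ of generation $\ell+1$, choose a smooth function $\chi_A:\R^q\to[0,1]$ which equals one near $A$, is supported in the open $\gamma_\ell$-neighborhood of $A$ in the maximum norm, and satisfies $\|D^j\chi_A\|\le C_j\gamma_\ell^{-j}$ for all $j$. The supports within one generation are disjoint. By interpolation, the $\cC^s$ norm of $\chi_A$ is $O(\gamma_\ell^{-s})$.

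For $A$ of generation $\ell$, let $O_A=\{u\mid\|u-z_A\|_\infty<\gamma_\ell\}$. The point $z_A$ has distance at least $2\gamma_\ell$ in the maximum norm from all children of $A$. Hence the sets $O_A$ are pairwise disjoint, and
\begin{equation}\label{eq:plateau}
\text{on }O_A:\qquad\chi_{A'}=1\ \text{ if }A'\supset A,\qquad\chi_{A'}=0\ \text{ otherwise.}
\end{equation}

To each $A$ of generation $\ell$ we assign a cube $V_A\subset\R^\tau$ with side length $\sigma_\ell$ and center $y_A$. We start from $[-\frac12,\frac12]^\tau$ and distribute the $4^q$ congruent subcubes of $V_A$ bijectively among the children of $A$. For a child $A'$ of $A$ we set $a_{A'}=y_{A'}-y_A$, so that $\|a_{A'}\|\le\sigma_\ell$.

\begin{proof}[Proof of Theorem~\ref{th:sharp} (b)]
Take $\tau=1$ and $q=m$, and define
\[
\phi(u)=\sum_Aa_A\,(u_1-z_{A,1})\,\chi_A(u),\qquad u\in\R^m,
\]
where $A$ runs through all cubes of positive generation. Generation $\ell+1$ contributes $O(\sigma_\ell4^{-\ell}\gamma_\ell^{-s})$ to the $\cC^s$ norm, and this is summable for $s<m+1$. Let $e_1$ be the first unit vector. By \eqref{eq:plateau},
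\[
\nabla\phi=y_Ae_1\quad\text{on }O_A.
\]
The numbers $y_A$ are dense in $[-\frac12,\frac12]$. By compactness, $\nabla\phi$ attains every value $ye_1$ with $|y|\le\frac12$ on $[-\frac12,\frac12]^m$.

Since $k\ge m$, we can choose $b_1,\ldots,b_k$ in the hyperplane $e_1^\perp\subset\R^m$ whose convex hull is a neighborhood of $0$ in that hyperplane. For $x=(u,x'')\in\R^m\times\R^{n-m}$ let
\[
f_i(x)=\phi(u)-b_i\cdot u+\tfrac12\|x''\|^2.
\]
We even allow a separate tilt $v_i=(v_i',v_i'')$ for each objective, and we call the tilted problem $\widehat F$. If the tilts are small, the polytope $\Pi=\conv\{b_i+v_i'\}$ meets the line $\R e_1$, and $y^*=\max\{y\mid ye_1\in\Pi\}$ satisfies $|y^*|<\frac14$. Write $y^*e_1=\sum\alpha_i(b_i+v_i')$ with $\alpha\in\Delta$, and put $x_*''=\sum\alpha_iv_i''$. Every point $(u,x''_*)$ with $\nabla\phi(u)=y^*e_1$ is substationary, so $\cP(\widehat F)\ne\emptyset$.

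For each $\ell\ge1$ there is a cube $A$ of generation $\ell$ with $y^*<y_A\le y^*+\sigma_\ell$. The weights $\alpha$ show that the residual at $(z_A,x_*'')$ is at most $\sigma_\ell$. On the other hand $y_Ae_1\notin\Pi$, so no substationary point has $u\in O_A$. Thus $D_{\widehat F}(\sigma_\ell)\ge\gamma_\ell$. For $\ell\ge2$ and $\sigma_\ell\le t<\sigma_{\ell-1}$, monotonicity gives
\[
D_{\widehat F}(t)\ge\gamma_\ell\ge c\,t^{1/m}/\log^2(1/t).\qedhere
\]
\end{proof}

\subsection{Objectives Without a Rate}

Lemma~\ref{lem:scalar} rests on the fact that a connected subset of the line is an interval. In the plane, a connected null set can come arbitrarily close to every point of a square. The last example exploits this difference.

\begin{proof}[Proof of Theorem~\ref{th:sharp} (c)]
Take $\tau=2$ and $q=p-2$. For $J\in\mathbb N\cup\{\infty\}$, let $\psi_J:\R^q\to\R^2$ be the sum of $a_A\chi_A$ over the generations $1,\ldots,J$. These maps are supported in $[-\frac12,\frac12]^q$. For $s<q/2$ we have $\sum_\ell\sigma_\ell\gamma_\ell^{-s}<\infty$, so their $\cC^s$ norms are bounded uniformly in $J$.

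Let $J$ be finite. At any point, the cubes whose cutoff functions do not vanish form a chain, and all these functions except possibly the last equal one. The range of $\psi_J$ therefore lies in finitely many segments. By \eqref{eq:plateau} it contains all centers $y_A$ of generation $J$, so it comes within $\sigma_J$ of every point of $[-\frac12,\frac12]^2$.

Choose integers $J_0<J_1<\dots$ so large that $t_\ell=\sigma_{\ell+J_\ell}$ satisfies $\mu(t_\ell)\le\gamma_{\ell+1}/2$, and define
\[
\psi(u)=\psi_\infty(u)+\sum_{\ell\ge0}\ \sum_{A\text{ of generation }\ell}\sigma_\ell\,\psi_{J_\ell}\Bigl(\frac{u-z_A}{\gamma_\ell}\Bigr).
\]
The term belonging to $A$ is supported in $\{\|u-z_A\|_\infty\le\gamma_\ell/2\}\subset O_A$. For $s<q/2$, generation $\ell$ contributes $O(\sigma_\ell\gamma_\ell^{-s})$ to the $\cC^s$ norm, whatever the value of $J_\ell$. Hence $\psi\in\cC^s$ for all $s<q/2$. For $A$ of generation $\ell$ we have
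\begin{equation}\label{eq:psi}
\psi(u)=y_A+\sigma_\ell\,\psi_{J_\ell}\bigl((u-z_A)/\gamma_\ell\bigr)\quad\text{on }O_A.
\end{equation}
It follows that $N=\bigcup_A\psi(O_A)$ lies in countably many segments and is a null set. It also follows that $\psi([-\frac12,\frac12]^q)$ contains all $y_A$, and hence the whole square $[-\frac12,\frac12]^2$.

For $x=(w,u,x'')\in\R^2\times\R^q\times\R^{n-p}$ let
\[
f_i(x)=w\cdot\psi(u)-b_i\cdot u+\tfrac12\|x''\|^2.
\]
Then $F\in\cC^{r+1}$ for $r<q/2-1=p/2-2$, and
\[
S(x)=\{\psi(u)\}\times\bigl(D\psi(u)^\top w-\conv\{b_1,\ldots,b_k\}\bigr)\times\{x''\}.
\]
Since $k\ge q+1$, we can choose the $b_i\in\R^q$ such that the middle factor contains $[-\frac12,\frac12]^q$ for all $x\in Q$. For $v=(v^w,v^u,v'')\in[-\frac12,\frac12]^n$ this gives
\[
\omega_{F_v}(x)^2=\|\psi(u)-v^w\|^2+\|x''-v''\|^2,\qquad x\in Q.
\]
In particular $\cP(F_v)\ne\emptyset$.

Now let $v^w\notin N$. For each $\ell$, choose $A$ of generation $\ell$ with $v^w\in V_A$. By \eqref{eq:psi}, there is $u$ with $\|u-z_A\|_\infty\le\gamma_\ell/2$ and $\|\psi(u)-v^w\|\le\sigma_\ell\sigma_{J_\ell}=t_\ell$. The residual at $(0,u,v'')$ is thus at most $t_\ell$, whereas no substationary point has its middle component in $O_A$. Hence $D_{F_v}(t_\ell)\ge\gamma_\ell/2$. For $t_{\ell+1}\le t\le t_\ell$ we conclude that
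\[
D_{F_v}(t)\ge\gamma_{\ell+1}/2\ge\mu(t_\ell)\ge\mu(t).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}

We have turned the convergence theorem of \cite{PD16} into a quantitative statement in the decision space and removed its connectedness assumption. For almost every linear perturbation, the Hausdorff error is linear in the gradient error if the objectives are of class $C^{m,1}$, $m=\min\{n,k\}$. No class $C^{m,\beta}$ with $\beta<1$ suffices, and there the optimal exponent is $1/m$. The proposed algorithm attains these rates, the second up to logarithmic factors, with the optimal order of evaluations. For applications with reduced models, this indicates how the model accuracy has to scale with the desired accuracy of the solution set.

Some questions remain open. For $r>1$ with $p/2-2\le r<p/2$, we only know that the exponent cannot exceed $1/m$. The logarithmic factors in Theorems~\ref{th:main}~(b) and~\ref{th:sharp}~(b) differ. Finally, we have not attempted to minimize the arithmetic cost of the selection step, which will matter in an implementation.

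\end{document}
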